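# The Recourse of Random Greedy Maximal $b$-Matching in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges of the greedy maximal $b$-matching change when one edge of a hypergraph is inserted or deleted, under a uniformly random priority order. For unit capacities, the expected number is known to be at most one. We show that capacities change this answer. If all capacities are at most $\beta$, then more than $k$ edges change with probability at most $\prod_{j=1}^{k}\frac{\beta j}{\beta j+1}$, and this bound is attained for every $\beta$ and $k$. On hypergraphs with $m>2\beta$ edges, the worst-case expected number of changes is $\Theta(m^{1-1/\beta})$. For fixed $\beta\ge2$, hypergraphs of sufficiently large constant rank come arbitrarily close to this exponent. Graphs behave differently. In every simple graph the expected number of changes is $O(\sqrt\beta)$, whatever its size, and this is optimal up to a factor $O(\sqrt{\log\beta})$.

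## 1 Introduction.

Let $G=(V,E)$ be a hypergraph with $m$ edges in which every vertex $v$ has an integer capacity $1\le b(v)\le\beta$. A set of edges is a *$b$-matching* if it uses each vertex $v$ at most $b(v)$ times. The algorithm SeqGreedy scans the edges in a priority order and accepts every edge that still fits. Its output $M(G)$ is the *lexicographically first* maximal $b$-matching.

Bakhshan, Grosu, Reinstädtler, and Schulz [1] recently showed how to compute $M(G)$ in parallel, with linear expected work under a random order. They insist on the greedy output because it is reproducible: the same input and priorities give the same assignment on every machine. In an application such as scheduling, however, the input rarely stays the same, and every job that enters or leaves the assignment has a cost.

This raises the question of how much of the greedy output survives when the input changes by one edge. We define the *recourse* of an edge $x$ as
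$$\operatorname{rec}(G,x)=|M(G)\,\triangle\,M(G-x)|,$$
where both runs use the same uniformly random order. It measures the effect of inserting $x$ as well as that of deleting it.

For unit capacities, a theorem of Censor-Hillel, Haramaty, and Karnin [5] gives $\mathbb E[\operatorname{rec}(G,x)]\le1$ for every $G$ and $x$. One might expect capacities to replace this constant by a function of $\beta$ and the rank (the largest edge size). We show that this is true for graphs and false for hypergraphs, already for $\beta=2$.

**Contributions.** All results concern a uniformly random order and an edge $x$ fixed in advance.

- We determine the largest possible value of $\Pr[\operatorname{rec}(G,x)>k]$ exactly, for all $\beta$ and $k$. The expected recourse is at most $m^{1-1/\beta}$, which is tight up to an absolute constant for $m>2\beta$ (Section 4).
- For every $\beta\ge2$ and $\varepsilon>0$, we construct hypergraphs of constant rank with expected recourse at least $m^{1-1/\beta-\varepsilon}$. For large $\beta$, rank three with parallel edges gives $m^{1-O(\sqrt{\log\beta/\beta})}$ (Section 5).
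- We prove that the expected recourse is $O(\sqrt\beta)$ in simple graphs and $O(\beta)$ in graphs with parallel edges. For large $\beta$, there are trees with expected recourse $\Omega(\sqrt{\beta/\log\beta})$ (Section 6).

## 2 Related work.

**Recourse of random greedy.** The bound of [5] is stated for maximal independent sets in graphs, and applies to hypergraph matching through the line graph. Its proof moves the updated element to the front and conditions on the set of elements it influences. Section 4 starts in the same way. Rearranging a random order to count dependencies goes back to Yoshida, Yamamoto, and Ito [13]. Varma and Yoshida [12] study this kind of stability under the name *sensitivity*.

The random greedy independent set can be maintained in polylogarithmic expected time per update [2, 6], and also under parallel batch updates [3]. Section 5 rules out such update times for explicitly maintaining the random greedy $b$-matching, since an adversary can repeatedly delete and insert $x$.

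**Greedy $b$-matching in changing graphs.** Brandt-Tumescheit, Gerharz, and Meyerhenke [4] maintain a greedy $b$-matching of a graph under edge updates. In differential privacy, the same greedy rule is used to truncate degrees [8]. Jain, Smith, and Wagaman [10] bound its recourse for an arbitrary order, in terms of the number of vertices whose degree exceeds the capacity. The fact that a change in a graph travels along an alternating path is familiar from this literature. Our contribution for graphs is to bound the length of that path under a random order.

| Source | Instances | Worst-case expected recourse |
|---|---|---|
| Censor-Hillel et al. [5] | $\beta=1$, any rank | $1$ |
| This paper | any rank, $m>2\beta$ | $\Theta(m^{1-1/\beta})$ |
| This paper | $\beta\ge2$, rank $r(\beta,\varepsilon)$ | at least $m^{1-1/\beta-\varepsilon}$ |
| This paper | rank 3, parallel edges, large $\beta$ | at least $m^{1-O(\sqrt{\log\beta/\beta})}$ |
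| This paper | simple graphs, large $\beta$ | $O(\sqrt\beta)$ and $\Omega(\sqrt{\beta/\log\beta})$ |

*Table 1: Recourse under a uniformly random order. The two bounded-rank lower bounds hold for infinitely many $m$.*

## 3 Preliminaries.

### 3.1 Hypergraphs and arrival times.

Distinct edges may have the same endpoints, in which case they are *parallel*. Giving every edge an additional private vertex removes parallel edges, raises the rank by one, and does not affect SeqGreedy. A *graph* has two endpoints per edge, and is *simple* if it has no parallel edges.

We generate the order by giving the edges independent *arrival times* $t_e$. These are uniform on $[0,1]$, except in the upper bounds of Section 6. A vertex $v$ is *saturated* once $b(v)$ of its edges have been accepted.

### 3.2 Properties of SeqGreedy.

**Lemma 3.1 (Characterization).** *A $b$-matching $A$ is the output of SeqGreedy if and only if every edge $e\notin A$ has an endpoint $v$ that lies on $b(v)$ edges of $A$ preceding $e$. Consequently:*

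1. *Moving an accepted edge to an earlier position does not change the output.*
2. *If all endpoints of a new edge are unsaturated in the output, then inserting it at any position adds it to the output and changes no other decision.*

*Proof.* The condition is necessary by the rejection rule. Conversely, suppose it holds and SeqGreedy agrees with $A$ before $e$. If $e\in A$, then $e$ is accepted because $A$ is a $b$-matching. If $e\notin A$, it is rejected by the condition. Both operations in the statement preserve the condition, with the new edge added to $A$ in the second. ∎

## 4 Recourse in general hypergraphs.

For $k\ge0$ define
$$\rho_k=\int_0^1(1-z^\beta)^k\,dz=\prod_{j=1}^k\frac{\beta j}{\beta j+1}.$$
The equality follows by integration by parts. The integral equals $\mathbb E[U^{1/\beta}]$, where $U$ is the minimum of $k$ independent uniform variables ($U=1$ for $k=0$). Jensen's inequality therefore gives
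$$\rho_k\le(k+1)^{-1/\beta}.\tag{4.1}$$

### 4.1 Upper bound.

Let $B=M(G-x)$, and let $A$ be the output on $G$ when $x$ is given time $0$. Both sets depend only on the times of the edges other than $x$. We call the edges of $(A\triangle B)\setminus\{x\}$ *flipped*. The plan is to show that many flipped edges cannot all arrive late.

Fix values of $A$ and $B$ with $k\ge1$ flipped edges, and fix their order $y_1,\dots,y_k$. Let $\Omega$ be the set of time vectors that produce these data. For $0<z_1<\dots<z_k<1$, let $\Omega(z)$ be the slice of $\Omega$ on which $t_{y_j}=z_j$ for all $j$. Write $\Phi(z)$ for its volume, and put $z_0=0$.

**Lemma 4.1 (Advancing a flipped edge).** *Let $z'$ arise from $z$ by replacing $z_j$ with $\alpha z_j$, where $z_{j-1}<\alpha z_j\le z_j$. Then $\Phi(z')\ge\alpha^{\beta-1}\Phi(z)$.*

*Proof.* We advance $y_j$ together with the edges of $A\cap B$ that help to block it. There are at most $\beta-1$ of these.

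Assume $y_j\in B\setminus A$. The other case follows by exchanging $A$ and $B$. For a point of $\Omega(z)$, let $S$ be the set of edges of $A\cap B$ that arrive before $z_j$. By Lemma 3.1, some endpoint $v$ of $y_j$ lies on $b(v)$ edges of $A$, all of them in $S\cup\{x,y_1,\dots,y_{j-1}\}$. Choose the first such $v$ in a fixed order of the vertices. This choice depends only on $S$.

Let $W\subseteq S$ be the set of edges of $A\cap B$ at $v$. Since $W\cup\{y_j\}\subseteq B$, we have $|W|\le\beta-1$. Multiply the times of $y_j$ and of all edges in $W$ by $\alpha$.

We check that the result lies in $\Omega(z')$, using Lemma 3.1 for both $A$ and $B$. A rejected edge other than $y_j$ does not move, and the edges blocking it do not move later. The edge $y_j$ still comes after $W$ and after $x,y_1,\dots,y_{j-1}$, so it is still blocked at $v$.

The map preserves $S$, and $S$ determines $W$, so the map is injective. On each part of the slice with fixed $S$, it multiplies volume by $\alpha^{|W|}\ge\alpha^{\beta-1}$. ∎

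**Lemma 4.2 (First flipped edge).** *Conditioned on any values of $A$ and $B$ with $k$ flipped edges, the probability that all flipped edges arrive after time $s\in(0,1)$ is at most $(1-s^\beta)^k$.*

*Proof.* Assume $k\ge1$, condition also on the order of the flipped edges, and put $u_j=z_j^\beta$. On the simplex $0<u_1<\dots<u_k<1$, the density $\psi$ of $u$ is proportional to $\Phi(z)/\prod_jz_j^{\beta-1}$.

If $u'\le u$ coordinatewise and both lie in the simplex, then $\psi(u')\ge\psi(u)$. To see this, lower the coordinates in the order $1,\dots,k$ and apply Lemma 4.1 each time.

Let $p=s^\beta$. The map $u_j\mapsto(u_j-p)/(1-p)$ sends the region $\{u_1>p\}$ onto the whole simplex. It lowers every coordinate and multiplies volume by $(1-p)^{-k}$. Hence $1\ge(1-p)^{-k}\Pr[u_1>p]$. ∎

**Theorem 4.3 (Recourse distribution).** *For every hypergraph $G$ with $m$ edges and capacities at most $\beta$, and every edge $x$,*
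$$\sum_{k\ge0}\frac{\Pr[\operatorname{rec}(G,x)=k+1]}{\rho_k}\le1.$$
*In particular, $\Pr[\operatorname{rec}(G,x)>k]\le\rho_k$ for all $k\ge0$, and $\mathbb E[\operatorname{rec}(G,x)]\le m^{1-1/\beta}$.*

*Proof.* Let $K$ be the number of flipped edges. If $x$ is rejected, its recourse is zero. If $x$ is accepted, then $M(G)=A$ by Lemma 3.1, and the recourse is $K+1$. In that case $x$ precedes every flipped edge, because the runs on $G$ and $G-x$ agree until $x$ arrives.

The time $t_x$ is uniform and independent of the other times. Integrating Lemma 4.2 over $s=t_x$ gives
$$\Pr[\operatorname{rec}(G,x)=k+1]\le\rho_k\Pr[K=k].$$
Divide by $\rho_k$ and sum. The tail bound follows because $\rho_k$ is decreasing. The expectation is at most $\max_{k<m}(k+1)\rho_k$, which is at most $m^{1-1/\beta}$ by (4.1). ∎

For $\beta=1$ this recovers the bound of [5].

### 4.2 Tightness.

**Theorem 4.4 (Tightness).** *Let $\beta\ge1$.*

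1. *For every $k\ge0$, some instance with capacities at most $\beta$ has $\Pr[\operatorname{rec}(G,x)>k]=\rho_k$.*
2. *For every $m>2\beta$, some instance with $m$ edges and capacities at most $\beta$ has $\mathbb E[\operatorname{rec}(G,x)]\ge m^{1-1/\beta}/32$.*

*Proof.* In both constructions every edge also has a private vertex.

(1) Let $x$ contain $k$ vertices of capacity $\beta$, and give each of them $\beta$ further edges of its own. Without $x$, all edges are accepted. If $x$ arrives at time $s$, it is accepted with probability $(1-s^\beta)^k$. It then displaces one edge at each of the $k$ vertices.

(2) Form $g=\lfloor(m-1)/(2\beta)\rfloor$ groups of $2\beta$ edges, and leave the remaining edges other than $x$ isolated. For each $\beta$-subset of a group, create a vertex of capacity $\beta$ lying on these edges and on $x$.

Without $x$, all edges are accepted. If $x$ is accepted, each group keeps only $\beta-1$ edges, so the recourse is $1+g(\beta+1)\ge m/4$. The edge $x$ is accepted unless $\beta$ edges of one group precede it. For $s=m^{-1/\beta}/4$, some group has $\beta$ arrivals by time $s$ with probability at most $g4^\beta s^\beta\le1/2$. Thus $x$ is accepted with probability at least $s/2$. ∎

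## 5 Recourse in hypergraphs of bounded rank.

In Theorem 4.4 the edge $x$ is large and touches every edge it displaces. We now obtain almost the same recourse from a cascade of small edges.

### 5.1 Cascades in trees.

Fix a rank $r\ge2$, a height $\ell$, degrees $d_0,\dots,d_{\ell-1}$, and times $0<\theta_0<\dots<\theta_\ell\le1$. Starting from a root of depth $0$, give each vertex $v$ of depth $i<\ell$ a set of $d_i$ *out-edges*, divided into bundles of equal size. All edges of a bundle consist of $v$ and the same $r-1$ new vertices of depth $i+1$. We call these vertices the *children* of the edges, and the edges their *in-edges*. The edge $x$ consists of the root and a private vertex, and is the root's in-edge. All capacities are $\beta$.

A vertex of depth $i$ is *quiet* if fewer than $\beta$ of its out-edges arrive by time $\theta_i$. For $i<\ell$, it is *good* if it is quiet and its first $\beta$ out-edges

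- arrive by time $\theta_{i+1}$,
- lie in distinct bundles, and
- have only quiet children.

**Lemma 5.1 (Cascade).** *If every vertex of depth less than $\ell$ is good with probability at least $p$, then*
$$\mathbb E[\operatorname{rec}(G,x)]\ge\theta_0\sum_{i=0}^{\ell-1}p^{\,i+1}(r-1)^i.$$

*Proof.* We show that a good vertex passes a change from its in-edge to its $\beta$-th out-edge.

Assume $t_x<\theta_0$. Call a vertex *reached* if it is the root, or a child of the $\beta$-th out-edge of a reached good vertex. We claim that at a reached quiet vertex of depth $i$, one run accepts no in-edge, and the other accepts exactly one, by time $\theta_i$. This holds at the root.

Let $v$ be a reached good vertex for which the claim holds. When one of its first $\beta$ out-edges arrives, the children of that edge have seen no earlier in-edge and fewer than $\beta$ out-edges. They are therefore unsaturated. The run without an in-edge at $v$ accepts exactly the first $\beta$ out-edges. In the other run the in-edge precedes the $\beta$-th out-edge, since $v$ is quiet, so exactly the first $\beta-1$ are accepted. The $\beta$-th out-edge thus contributes to the recourse, and the claim holds for its children.

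The event that a non-root vertex $v$ is reached depends on the times below $v$ only through the requirement that $v$ be quiet. Hence
$$\Pr[v\text{ good}\mid v\text{ reached}]=\Pr[v\text{ good}\mid v\text{ quiet}]\ge p.$$
The expected number of reached good vertices of depth $i$ is therefore at least $p^{i+1}(r-1)^i$, independently of $t_x$. ∎

**Theorem 5.2 (Constant rank).** *For every $\beta\ge2$ and $\varepsilon>0$, there are arbitrarily large hypergraphs of rank bounded in terms of $\beta$ and $\varepsilon$, with capacities at most $\beta$ and no parallel edges, in which some edge has expected recourse at least $m^{1-1/\beta-\varepsilon}$.*

*Proof.* Use $D=10\beta^2$ bundles per vertex, and set
$$\mu=(10\beta r)^{-1/\beta},\qquad\gamma=\lceil20\beta/\mu\rceil,\qquad d_i=D\gamma^{\ell-i},\qquad\theta_i=\mu/d_i\qquad(0\le i\le\ell).$$
A vertex can fail to be good in three ways.

- Any given vertex fails to be quiet with probability at most $\mu^\beta=1/(10\beta r)$. Goodness requires at most $\beta r$ quiet vertices, so this accounts for at most $1/10$.
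- Two of the first $\beta$ out-edges share a bundle with probability at most $\binom\beta2/D\le1/20$.
- The number of out-edges arriving by $\theta_{i+1}$ is binomial with mean $\gamma\mu\ge20\beta$. By Chebyshev's inequality, it is below $\beta$ with probability at most $1/10$.

Lemma 5.1 applies with $p=1/2$. For fixed $\beta$ we have $\gamma=\Theta(r^{1/\beta})$, so we may take $r$ large enough that $\gamma\le r$. With constants independent of $\ell$,
$$\mathbb E[\operatorname{rec}(G,x)]=\Omega\!\left(\Big(\frac{r-1}{2\gamma}\Big)^{\ell}\right),\qquad m=1+\sum_{i<\ell}\big(D(r-1)\big)^id_i=O\big((Dr)^\ell\big).$$
The ratio $\ln\frac{r-1}{2\gamma}\big/\ln(Dr)$ tends to $1-1/\beta$ as $r\to\infty$. Fix $r$ so that it exceeds $1-1/\beta-\varepsilon$, and let $\ell$ grow. Private vertices remove the parallel edges. ∎

### 5.2 Rank three.

With large capacities, consecutive levels can be placed much closer in time. For an integer $h$ and a height $\ell$, put
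$$\delta=4\sqrt{\ln h/h},\qquad d_\ell=h,\qquad d_i=\lceil(1+3\delta)d_{i+1}\rceil,\qquad\theta_i=(1-\delta)h/d_i.\tag{5.1}$$
For $i<\ell$, a set of $d_i$ edges is *punctual* if at most $h-2$ of them arrive by $\theta_i$ and at least $h+1$ arrive by $\theta_{i+1}$.

**Lemma 5.3 (Schedule).** *For sufficiently large $h$, we have $d_i\le h(1+4\delta)^{\ell-i}$, and a given set of $d_i$ edges is punctual with probability at least $1-h^{-3}$.*

*Proof.* The first claim follows from $\delta h\ge1$. The two arrival counts are binomial, with means $(1-\delta)h$ and at least $(1+3\delta)(1-\delta)h\ge(1+\delta)h$. By the Chernoff bounds, each requirement fails with probability at most $\exp(-\delta^2h/4)=h^{-4}$. ∎

**Theorem 5.4 (Rank three).** *For every sufficiently large $\beta$, there are arbitrarily large hypergraphs of rank three, with parallel edges and capacities at most $\beta$, in which some edge has expected recourse at least $m^{1-O(\sqrt{\log\beta/\beta})}$.*

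*Proof.* Use (5.1) with $h=\lfloor\beta/2\rfloor$. The vertices form a complete binary tree of height $\ell$. The root has capacity $h$, and all other vertices have capacity $2h$. An inner vertex of depth $i$ owns a bundle of $d_i$ parallel edges, each consisting of that vertex and its two children. The edge $x$ consists of the root and a private vertex.

Call an inner vertex $v$ *sound* if every bundle owned by $v$, by an ancestor of $v$, or by a child of one of these vertices is punctual. Assume $t_x<\theta_0$. We claim that the bundle of a sound vertex of depth $i$ has $h$ edges in $M(G-x)$ and $h-(-1)^i$ edges in $M(G)$, all arriving by $\theta_{i+1}$.

We argue by induction on $i$, in either run. If the root is sound, then $x$ is accepted when present. For any other sound vertex, the claim holds at its parent. In both cases the edges at $v$ outside its own bundle take their share of its capacity by time $\theta_i$. They leave $n_v$ units, where $n_v\le h+1$ is the number in the claim.

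Until time $\theta_{i+1}$, a child of $v$ therefore has at most $(h+1)+(h-2)<2h$ accepted edges, and blocks nothing. At least $h+1$ edges of the bundle arrive by then, so exactly $n_v$ are accepted. This proves the claim.

Each sound vertex thus contributes to the recourse. A vertex of depth $\ell-1$ is sound with probability at least $(1-h^{-3})^{2\ell+1}$. Hence
$$\mathbb E[\operatorname{rec}(G,x)]\ge\theta_0\,2^{\ell-1}(1-h^{-3})^{2\ell+1}=\Omega\!\left(\Big(\frac2{1+5\delta}\Big)^\ell\right).$$
By Lemma 5.3, $m=1+\sum_{i<\ell}2^id_i=O(h2^\ell)$. For large $\ell$, the expected recourse is at least $m^{1-8\delta}$. ∎

**Remark 5.5.** These lower bounds are a cost of the greedy output, and maximality alone does not force them. Consider the vertex-splitting reduction discussed in [1]. Split each $v$ into $b(v)$ copies of capacity one, and replace each edge $e$ by one copy for every choice of endpoint copies. Add one vertex of capacity one shared by all copies of $e$. A maximal matching of the new hypergraph projects to a maximal $b$-matching of $G$. In rank $r$, deleting $e$ deletes at most $\beta^r$ copies. By Theorem 4.3 for unit capacities, the projection of the random greedy matching has expected recourse at most $\beta^r$.

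## 6 Recourse in graphs.

In a graph a change cannot branch, so it suffices to bound how fast it travels. We derive a differential inequality for its speed. For the upper bounds, arrival times are exponential with mean one, and we write $\tau=\tau(t)=\exp(t)-1$.

### 6.1 The token.

Let $H$ be a graph, possibly with parallel edges, with capacities $0\le b(v)\le\beta$. Let $b(v_0)\ge1$, and let $\mathbf 1_v$ denote the unit vector at $v$. Run SeqGreedy twice with the same times, using the capacities $b$ and $b-\mathbf 1_{v_0}$.

At every time, the two vectors of remaining capacities are $c$ and $c-\mathbf 1_w$, in some order, for some vertex $w$. We say that a *token* is at $w$. It is *tight* if $c(w)=1$, and *loose* if $c(w)\ge2$. An edge is *open* if it has not arrived and $c$ is positive at both endpoints. Each arrival preserves this description:

- An edge that is not open is rejected by both runs.
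- An open edge is accepted by both runs if it avoids $w$ or the token is loose.
- If the token is tight, an open edge $\{w,v\}$ is accepted by exactly one run. Then $c$ becomes $c-\mathbf 1_w$, and the token *jumps* to $v$.

The two outputs differ exactly on the edges along which the token jumps.

Fix $s>0$, and let $\mathcal E$ be the event that no jump occurs by time $s$. For $t\ge s$, the *history* $\omega$ lists the edges that have arrived by $t$, with their times. For a function $f$ of the history, write $\langle f\rangle=\mathbb E[f\,\mathbf 1_{\mathcal E}]$. Let $\lambda$ be the number of open edges at $w$, and put
$$q(t)=\langle\lambda\,\mathbf 1_{\rm tight}\rangle,\qquad J(s)=\int_s^\infty q(t)\,dt.$$
Then $J(s)$ is the expected number of jumps, counted as zero outside $\mathcal E$.

### 6.2 Jump rate analysis.

An edge at $w$ is *removable* if both runs have accepted it, and erasing its arrival from the history changes no other decision up to time $t$ in either run. Let $R\le\beta$ be the number of removable edges. Write $\omega+(e,u)$ for the history with an added arrival of $e$ at time $u$. The next identity is a form of the Mecke formula [11] and of the sampling lemma of Gärtner and Welzl [9].

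**Lemma 6.1 (Insertion).** *For every bounded function $f$ of the history,*
$$\langle Rf\rangle=\Big\langle\mathbf 1_{\rm loose}\sum_{e\text{ open at }w}\int_0^t\exp(t-u)\,f\big(\omega+(e,u)\big)\,du\Big\rangle.$$
*Moreover, $q(s)\le\beta/s$.*

*Proof.* Suppose the token is loose and $e$ is open at $w$. Then both endpoints of $e$ are unsaturated in both runs. By Lemma 3.1, inserting $e$ at any time $u\le t$ changes no other decision. The insertion preserves $w$ and $\mathcal E$, and makes $e$ removable. Conversely, erasing a removable edge leaves the token loose and that edge open.

These two operations are inverse to each other. In the density of the history, insertion replaces the factor $\exp(-t)$ by $\exp(-u)\,du$. This proves the identity.

For the last claim, consider only the run with capacities $b$, at time $s$. By the same insertion, the probability that an edge $e$ has been accepted is at least $\tau(s)$ times the probability that it has not arrived and has unsaturated endpoints. On $\mathcal E$ the token is still at $v_0$, and $c$ is the remaining capacity of this run. Summing over the edges at $v_0$ gives $\tau(s)q(s)\le\beta$, and $\tau(s)\ge s$. ∎

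Define $F=R-\tau\lambda$. Taking $f=1$ in Lemma 6.1 gives
$$\tau\langle\lambda\mathbf 1_{\rm loose}\rangle=\langle R\rangle\le\beta,\qquad\text{and hence}\qquad\langle F\rangle=-\tau q.\tag{6.1}$$

The next proof uses a cancellation similar to the one in the martingale analysis of Dalirrooyfard, Makarychev, and Mitrović [7].

**Lemma 6.2 (Jump rate).** *For $t>s$, we have $\tau q'=\langle\lambda F\,\mathbf 1_{\rm tight}\rangle$.*

*Proof.* The vector $c$, the vertex $w$, and the set of arrived edges form a finite Markov chain in which each remaining edge arrives at rate one. Thus $q'$ is obtained by summing the change in $\lambda\mathbf 1_{\rm tight}$ over all open edges and applying $\langle\cdot\rangle$.

Suppose the token is tight. For an open edge $y=\{w,v\}$, let $n(y)$ be the number of open edges at $v$ that avoid $w$ if $c(v)=1$, and let $n(y)=0$ otherwise. The arrival of $y$ replaces $\lambda\mathbf 1_{\rm tight}$ by $n(y)$. On the other hand, exactly $n(y)$ open edges avoiding $w$ would close $y$ by saturating $v$. The total change is
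$$\sum_y\big(n(y)-\lambda\big)-\sum_yn(y)=-\lambda^2.$$

Suppose the token is loose. The quantity changes only if $c(w)=2$ and an open edge $e$ at $w$ arrives. Its new value equals its value on $\omega+(e,u)$, for every $u\le t$. By Lemma 6.1 with $f=\lambda\mathbf 1_{\rm tight}$, these arrivals contribute $\langle R\lambda\mathbf 1_{\rm tight}\rangle/\tau$. Adding the two contributions proves the lemma. ∎

We now bound the second moment of $F$. The computation is modeled on the variance formula for the Poisson Skorohod integral [11].

**Lemma 6.3 (Speed limit).** *If $H$ is simple, then for $t>s$,*
$$q'+q^2\le a^2,\qquad\text{where}\quad a(t)=\frac{\sqrt{2\beta}\,\exp(t/2)}{\exp(t)-1}.$$

*Proof.* The main step is to show that one insertion changes $F$ only a little on average.

Let the token be loose. Inserting an open edge $e$ at $w$ lowers $\lambda$ by exactly one, because $H$ is simple. It makes $e$ removable, and it may make other edges removable as well. Consider an edge $e'=\{w,v'\}$ that is accepted in both runs but is not removable in $\omega$. We claim that at most one choice of $e$ can make it removable.

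Choose a run in which erasing $e'$ changes a decision, and let $y$ be the first edge affected. Then $y$ is rejected in $\omega$ and accepted without $e'$. Since $w$ is unsaturated in both runs, $y$ contains $v'$.

Suppose $e'$ is removable in $\omega+(e,u)$. Then $y$ is rejected when $e$ is present and $e'$ is absent, so $e$ helps to saturate an endpoint of $y$. This endpoint is not $w$, which has as many accepted edges at time $t$ as it has in $\omega$. It is not $v'$, because $H$ is simple. Thus $e$ is the unique edge from $w$ to the other endpoint of $y$, which proves the claim.

There are at most $\beta$ edges $e'$. Consequently,
$$\sum_{e\text{ open at }w}\int_0^t\exp(t-u)\Big(F\big(\omega+(e,u)\big)-F(\omega)\Big)du\le\tau\big((1+\tau)\lambda+\beta\big).$$
Apply Lemma 6.1 with $f=F$ and use (6.1):
$$\langle RF\rangle\le\tau\langle\lambda F\mathbf 1_{\rm loose}\rangle+(1+2\tau)\beta.$$
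Subtracting $\tau\langle\lambda F\rangle$ and applying Lemma 6.2 gives
$$\langle F^2\rangle\le-\tau\langle\lambda F\mathbf 1_{\rm tight}\rangle+2\beta\exp(t)=\tau^2(a^2-q').$$
Finally, $\tau^2q^2=\langle F\rangle^2\le\langle F^2\rangle$ by (6.1) and the Cauchy–Schwarz inequality. ∎

### 6.3 Recourse analysis.

**Theorem 6.4 (Graphs).** *In a simple graph with capacities at most $\beta$, every edge has expected recourse $O(\sqrt\beta)$. If parallel edges are allowed, the expected recourse is $O(\beta)$.*

*Proof.* We reduce the deletion of an edge to two tokens and integrate their jump rates.

Let $x=\{v_1,v_2\}$ arrive at time $s$. Consider the runs on $H=G-x$ with capacities
$$b,\qquad b-\mathbf 1_{v_1},\qquad b-\mathbf 1_{v_1}-\mathbf 1_{v_2}.$$
If $x$ is accepted in $G$, then by Lemma 3.1 these runs agree until time $s$, and the last one outputs $M(G)\setminus\{x\}$. Each consecutive pair defines a token for which $\mathcal E$ holds. It therefore suffices to bound the mean of $J(s)$ over an exponential time $s$. The expected recourse is at most one plus twice that bound.

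*Parallel edges allowed.* The quantity $\langle\lambda^2\mathbf 1_{\rm tight}\rangle$ is at least $q$ because $\lambda$ is an integer, and at least $q^2$ by Cauchy–Schwarz. Lemma 6.2 and $R\le\beta$ give
$$q'\le\frac{\beta q}{\tau}-\frac{q(1+q)}2.$$
Divide by $1+q$ and integrate. For every $t_1\ge s$,
$$\int_{t_1}^\infty q\,dt\le2\ln\big(1+q(t_1)\big)+2\beta\int_{t_1}^\infty\frac{dt}{\tau}.\tag{6.2}$$
Take $t_1=s$. Since $q(s)\le\beta/s$, the first term has mean $O(\log2\beta)$. The last integral has mean $\int_0^\infty(1-\exp(-t))/\tau\,dt=1$. Hence $\mathbb E[J(s)]=O(\beta)$.

*Simple graphs.* Put $g=1+a+q$. The function $a$ is decreasing, so Lemma 6.3 gives
$$g'\le a^2-q^2\le(1+a-q)\,g.$$
Let $t_1=\max\{s,\ln2\beta\}$. Dividing by $g$ and integrating from $s$ to $t_1$ yields
$$\int_s^{t_1}q\,dt+\ln\big(1+q(t_1)\big)\le\ln g(s)+\ln2\beta+\int_s^\infty a\,dt.$$
For this $t_1$, the last term of (6.2) is at most $2$. Combining the two inequalities,
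$$J(s)\le2\ln g(s)+2\ln2\beta+2\int_s^\infty a\,dt+2.$$
We have $a(s)\le\sqrt{2\beta}/s$, so $g(s)\le1+3\beta/s$, and $\ln g(s)$ has mean $O(\log2\beta)$. The integral has mean
$$\int_0^\infty\big(1-\exp(-t)\big)a(t)\,dt=\sqrt{2\beta}\int_0^\infty\exp(-t/2)\,dt=2\sqrt{2\beta}.$$
Hence $\mathbb E[J(s)]=O(\sqrt\beta)$. ∎

**Theorem 6.5 (Lower bound for graphs).** *For every sufficiently large $\beta$, there is a tree with capacities at most $\beta$ in which some edge has expected recourse $\Omega(\sqrt{\beta/\log\beta})$.*

*Proof.* Use the construction of Section 5.1 with $r=2$ and bundles of size one. Take the parameters (5.1) with $h=\beta$ and $\ell=\lfloor1/\delta\rfloor$. By Lemma 5.3, every inner vertex is good with probability at least $p=1-(\beta+1)\beta^{-3}$, and $\theta_0\ge(1-\delta)(1+4\delta)^{-\ell}=\Omega(1)$. Since $p^\ell\ge1/2$, Lemma 5.1 gives expected recourse $\Omega(\ell)$. ∎

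## 7 Conclusion.

A random order makes the greedy matching stable, but it does not do the same for the greedy $b$-matching. With capacities at most $\beta$, the worst-case probability of more than $k$ changes is exactly $\prod_{j\le k}\beta j/(\beta j+1)$. The expected recourse can be polynomial in $m$ even for capacity two and constant rank. In graphs it is bounded by a function of $\beta$ alone.

Three gaps remain. For simple graphs, our bounds differ by a factor $O(\sqrt{\log\beta})$. We do not know whether the $O(\sqrt\beta)$ bound survives parallel edges. For rank three and large $\beta$, the exponent of $m$ lies between $1-O(\sqrt{\log\beta/\beta})$ and $1-1/\beta$.

## References

[1] S. Bakhshan, D. Grosu, H. Reinstädtler, and C. Schulz, *A parallel greedy algorithm for maximal $b$-matching in hypergraphs*, arXiv:2611.15615, 2026.

[2] S. Behnezhad, M. Derakhshan, M. Hajiaghayi, C. Stein, and M. Sudan, *Fully dynamic maximal independent set with polylogarithmic update time*, FOCS, 2019.

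[3] G. E. Blelloch, A. Brady, L. Dhulipala, J. T. Fineman, and J. Lo, *Parallel batch-dynamic maximal independent set*, arXiv:2604.07515, 2026.

[4] F. Brandt-Tumescheit, F. Gerharz, and H. Meyerhenke, *A fully-dynamic approximation algorithm for maximum weight $b$-matchings in graphs*, arXiv:2410.09965, 2024.

[5] K. Censor-Hillel, E. Haramaty, and Z. Karnin, *Optimal dynamic distributed MIS*, PODC, 2016.

[6] S. Chechik and T. Zhang, *Fully dynamic maximal independent set in expected poly-log update time*, FOCS, 2019.

[7] M. Dalirrooyfard, K. Makarychev, and S. Mitrović, *Pruned Pivot: Correlation clustering algorithm for dynamic, parallel, and local computation models*, ICML, 2024.

[8] W.-Y. Day, N. Li, and M. Lyu, *Publishing graph degree distribution with node differential privacy*, SIGMOD, 2016.

[9] B. Gärtner and E. Welzl, *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete & Computational Geometry, 25 (2001), pp. 569–590.

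[10] P. Jain, A. Smith, and C. Wagaman, *Time-aware projections: Truly node-private graph statistics under continual observation*, IEEE Symposium on Security and Privacy, 2024.

[11] G. Last, *Stochastic analysis for Poisson processes*, in Stochastic Analysis for Poisson Point Processes, G. Peccati and M. Reitzner, eds., Springer, 2016.

[12] N. Varma and Y. Yoshida, *Average sensitivity of graph algorithms*, SODA, 2021.

[13] Y. Yoshida, M. Yamamoto, and H. Ito, *An improved constant-time approximation algorithm for maximum matchings*, STOC, 2009.
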